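# On the Limits of Sobolev Regularization by High-Order Linear Stability of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Ying showed that $k$-th order linear stability of stochastic gradient descent (SGD) bounds the $W^{1,2k}$ seminorm of a neural network on its training data, up to factors that grow with the size of the problem. We determine how much input-smoothness this stability enforces. For every even $k$, we give an explicit Lorentz-type norm of the sequence of input-gradient sizes that is bounded at all stable interpolation solutions. Conversely, every sequence that is small in this norm is matched or exceeded, entry by entry, by a stable ReLU network that interpolates random data. The constants do not depend on the sample size, the batch size, the dimension or the width. As a consequence, $W^{1,4}$ is the last Sobolev seminorm with a dimension-free bound, however large $k$ is. We find the exact order of the higher seminorms, with further transitions at the exponents $2k$ and $k^2$. In the limit of large problems, all even orders of stability allow exactly the same distributions of gradient sizes. Finally, we find the largest possible number of training points that are sensitive to adversarial perturbations.

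## 1 Introduction

An over-parameterized neural network has many parameter vectors that fit its training data, and SGD with a fixed learning rate is stable at only some of them. Linear stability analysis describes this selection through the dynamics linearized at a minimum [13]. It remains meaningful at large learning rates, and it turns a property of the algorithm into a constraint on the solution.

Ma and Ying [8] connected this constraint to the smoothness of the learned function. They considered boundedness of the $k$-th moment of the linearized iterates and deduced a bound on the $2k$-th moment of the per-sample parameter gradients. The first layer transfers this to a $W^{1,2k}$ bound in the input variable. Their bound contains the number $w$ of parameters, and their robustness bound contains a further factor $n^{1/(2k)}$, where $n$ is the sample size. These results suggest a hierarchy in which each order of stability gives a stronger Sobolev regularization.

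The case $k=2$ is now well understood. Wu, Wang and Su [15] and Wu and Su [14] obtained flatness bounds that do not depend on $w$; see also [3] for least squares and [4] for the role of coherence between samples. Mulayoff and Michaeli [10] found the exact mean-square threshold. One of their necessary conditions bounds the fourth moment of the per-sample gradient norms, and together with [8] it gives a dimension-free $W^{1,4}$ bound. For higher orders, Miyagawa [9] proved upper bounds on moments of the input gradient under a one-step stability condition on a quotient of the parameter space. We know of no matching lower bounds for $k>2$.

This leaves two questions. (1) *Which Sobolev seminorms does $k$-th order stability control, and how well?* (2) *What does it add to mean-square stability?* We answer both by describing all gradient sizes that a stable solution can have. Let $\eta$ be the learning rate, $B$ the batch size and $W_1$ the first-layer matrix. Put
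$$s_i=\frac{\eta}{B}\,\frac{\|\nabla_x f(x_i)\|^2}{\|W_1\|^2},$$
and sort these numbers as $s_{(1)}\ge\dots\ge s_{(n)}$. Informally, we prove the following.

***(Main result)*** *Let the inputs be uniform on the unit sphere of a $\rho$-dimensional subspace of $\mathbb R^d$, with $2\le\rho\le n$ and $B\le d\rho$. For even $k$, every $k$-th order stable interpolation solution satisfies*
$$\frac1n\sum_{m=1}^n\left(s_{(m)}^2+\frac{s_{(m)}^k}{\min\{m^{2/k},\,d\rho\}^{k/2-1}}\right)+\frac{\max\{B,\rho\}}{n}\,s_{(1)}^k\ \lesssim\ 1 .$$
*Conversely, for every sequence that satisfies this inequality with a small constant, there is a stable interpolating ReLU network whose gradients are at least that large.*

The formal statements, which cover all batch sizes, are Theorems 3 and 4 in Section 4. They determine, up to a constant, the best bound on any monotone norm of the gradient sizes.

The proofs rest on the observation that ordinary samples can stabilize exceptional ones. Here is the heuristic for $B=1$ and bounded $\rho$. The ordinary samples supply total curvature of order $1/\eta$, so they can contract an $r$-dimensional subspace at rate $1/r$. An exceptional sample of size $s$ in that subspace is drawn with probability $1/n$, and it multiplies the $k$-th moment along its own direction by about $s^k$. This is tolerated when $s^k\lesssim n/r$. About $r^{k/2}$ such directions fit in the subspace before their effects on the $k$-th moment add up. Hence $m$ exceptional samples need only $r\approx m^{2/k}$ dimensions, and the $k$-th moment limits their size only to $n^{1/k}m^{-2/k^2}$. The scale $m^{2/k}$ is classical: it is the dimension of the largest almost Euclidean subspace of $\ell_k^m$ [2, 5].

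Our contributions are as follows.

1. We characterize, up to constants, how large the per-sample gradients can jointly be under $k$-th order stability, for every sample size, dimension and batch size.
2. We transfer the characterization to input gradients and attain it with ReLU networks in which all layers are trained. This gives the exact order of the $W^{1,p}$ seminorms and shows that dimension-free regularization stops at $p=4$.
3. We show that a law $\nu$ is a limiting distribution of the $s_i$ if and only if $\int(s-1)^2d\nu\le1$. This condition does not involve $k$.
4. We find the exact order of the number of adversarially sensitive training points. In particular, the factor $n^{1/(2k)}$ in the robustness bound of [8] cannot be improved.

## 2 Preliminaries

**Basic notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_p$ for the $\ell_p$ norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\preceq$ is the semidefinite order, and $A^{\circ j}$ is the entrywise $j$-th power of $A$. We identify $g\otimes x$ with the matrix $gx^T$. We use two Sobolev seminorms on the training inputs:
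$$\|\nabla f\|_{L^p}=\Big(\frac1n\sum_{i}\|\nabla_xf(x_i)\|^p\Big)^{1/p},\qquad |f|_{1,p}=\Big(\frac1n\sum_{i}\|\nabla_xf(x_i)\|_p^p\Big)^{1/p}.$$
The first measures sensitivity to Euclidean perturbations. The second is the one used in [8].

Throughout, $k\ge2$ is even and $\varepsilon\in(0,1)$ is a failure probability. In deterministic statements, the positive constants $C,c$ depend only on $k$. In statements about random data they may also depend on $\varepsilon$ and on the constant $\kappa$ of Definition 2. The same convention applies to $\asymp$.

**Problem settings.** As in [8], the model has scalar output and the form
$$f(x,W)=\tilde f(W_1x,W_2),\qquad x\in\mathbb R^d,\quad W=(W_1,W_2)\in\mathbb R^w. \tag{1}$$
Every entry of $W_1$ is a free parameter. The inputs $x_1,\dots,x_n$ are unit vectors in a subspace $U\subseteq\mathbb R^d$ of dimension $\rho$. SGD minimizes the square loss. Its batches $\xi$ are independent uniform $B$-element subsets of $\{1,\dots,n\}$.

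Let $W^*$ be an interpolation solution with $W_1^*\neq0$, and let $f$ be smooth near each $(x_i,W^*)$. The linearized dynamics is
$$\tilde W_{t+1}=(I-X_{\xi_t})\tilde W_t,\qquad X_\xi=\sum_{i\in\xi}b_ib_i^T,\qquad b_i=\sqrt{\eta/B}\;\nabla_Wf(x_i,W^*).$$
The *profile* of $W^*$ is the vector $s$ with entries
$$s_i=\frac{\eta}{B}\,\frac{\|\nabla_xf(x_i,W^*)\|^2}{\|W_1^*\|^2}.$$

**Definition 1** ([8, Definition 5]). The solution $W^*$, or the family $(b_i)$, is *$j$-th order stable* if there is a constant $K$ such that $\|\mathbb E\tilde W_t^{\otimes j}\|_F\le K\|\mathbb E\tilde W_0^{\otimes j}\|_F$ for all $t$ and all initial distributions.

Our lower bounds hold for random data of the following kind.

**Definition 2.** Let $\kappa\ge1$. A distribution on the unit sphere of $U$ is *$\kappa$-regular* if, for all unit $u\in U$ and all $p\ge2$,
$$\mathbb E\langle x,u\rangle^2\ge\frac1{\kappa^2\rho},\qquad (\mathbb E|\langle x,u\rangle|^p)^{1/p}\le\kappa\sqrt{p/\rho}.$$

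The uniform distribution is $1$-regular in every dimension. Any distribution on the sphere whose support spans $U$ is $\kappa$-regular for some $\kappa$.

The next quantity is the regularizer that stability turns out to impose.

**Definition 3.** For integers $D\ge1$ and $B\le\beta\le n$, let
$$N=n\min\{1,D/B\},\qquad \omega_m=\min\{m^{2/k},D\}^{1-k/2}.$$
For $s\in[0,\infty)^n$ with decreasing rearrangement $(s_{(m)})$, define
$$\mathcal R_{D,\beta}(s)=\max\left\{\frac1N\sum_is_i,\ \Big(\frac1N\sum_is_i^2\Big)^{1/2},\ \Big(\frac1N\sum_m\omega_ms_{(m)}^k\Big)^{1/k},\ \Big(\frac\beta n\Big)^{1/k}s_{(1)}\right\}.$$
We also set $\beta_\rho=\max\{B,\min\{\rho,n\}\}$.

**Remark 1.** The function $\mathcal R_{D,\beta}$ is homogeneous of degree one, nondecreasing in each $s_i$, and nonincreasing in $D$. If $D\ge n^{2/k}$, its third term is a multiple of the Lorentz norm $\ell^{k^2/2,\,k}$.

## 3 Gradient sizes allowed by linear stability

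This section concerns an arbitrary family $b_1,\dots,b_n$ in a Euclidean space. The proofs for this and the later sections are in the appendix.

Ma and Ying test the moment dynamics on tensor powers of coordinate vectors. We test it on the uniform distribution over the sphere of a subspace, and we keep the first-order term.

**Proposition 1.** *Let $(b_i)$ be $k$-th order stable. Let $L$ be a linear map into $\mathbb R^r$ with $\|L\|\le1$, and put $\sigma_i=\|Lb_i\|^2$. Then*
$$\text{(a) }\sum_i\sigma_i^2\le2\sum_i\sigma_i,\qquad\text{(b) }\sum_i\sigma_i^k\le Cr^{k/2-1}\sum_i\sigma_i,\qquad\text{(c) }\sum_i\sigma_i\le2n\min\{1,r/B\}.$$

For $L=I$, part (a) also follows from the necessary conditions in [10]. Part (b) becomes weak when $r$ is large. Applying it to dyadic blocks of the spectrum gives a bound that is effective in every dimension.

**Theorem 1.** *Let $(b_i)$ be $k$-th order stable, and let $L$ be a linear map into $\mathbb R^D$ with $\|L\|\le1$. Then the numbers $s_i=\|Lb_i\|^2$ satisfy $\mathcal R_{D,B}(s)\le C$.*

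For the converse, we need a sufficient condition for stability that survives the addition of further layers. Write
$$G=\sum_ib_ib_i^T,\qquad M_j=\sum_i(b_ib_i^T)^{\otimes j},\qquad G_j=\sum_{a=1}^jI^{\otimes(a-1)}\otimes G\otimes I^{\otimes(j-a)}.$$

**Definition 4.** The family $(b_i)$ is *$\theta$-damped* if $\|G\|\le\theta n/B$ and $M_j\preceq\theta G_j$ for $2\le j\le k$.

For $j=2$, this comparison with a Kronecker sum is the one that underlies the threshold in [10]. If $(b_i)$ is $\theta$-damped and $0<u\le1$, then $(\sqrt u\,b_i)$ is $u\theta$-damped.

**Proposition 2.** *Let $(b_i)$ be $\theta$-damped, with $\theta\le1$.*

*(a) If $\theta\le c$, then $(b_i)$ is stable of every order $j\le k$.*

*(b) Let $K$ be the Gram matrix of $(b_i)$, and let $0\le\gamma\le\theta$. Every family with Gram matrix $K+\gamma I$ is $C\theta$-damped.*

A first-layer gradient has the form $g_i\otimes x_i$, where $x_i$ is dictated by the data. The next theorem shows that the freedom to choose $g_i$ is enough.

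**Theorem 2.** *Let $x_1,\dots,x_n$ be i.i.d. and $\kappa$-regular, and let $h\ge1$. Fix $s\in[0,\infty)^n$ with $\mathcal R_{h\rho,\beta_\rho}(s)\le1$. With probability at least $1-\varepsilon$, there are $g_1,\dots,g_n\in\mathbb R^h$ such that $\|g_i\|^2\ge s_i$ for all $i$ and $(g_i\otimes x_i)$ is $C$-damped.*

Take $\rho=1$, $x_i=1$ and $h=w$. Then Theorem 2 and Proposition 2(a) give a converse to Theorem 1 with $L=I$. Thus $\mathcal R_{w,B}$ is the optimal constraint on the Euclidean norms of the parameter gradients.

## 4 The optimal Sobolev regularization effect

The first-layer identity of [8] can be written as
$$W_1^T\,\nabla_{W_1}f(x,W)=\nabla_xf(x,W)\,x^T. \tag{2}$$
The map on the left is linear and is the same for all samples. On the training data it takes values in $\mathbb R^d\otimes U$. Theorem 1 therefore applies with $D=d\rho$, whatever the width and depth of the network.

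**Theorem 3.** *Let $W^*$ be a $k$-th order stable interpolation solution of a model (1), with profile $s$.*

*(a) We have $\sum_is_i^2\le2\sum_is_i$ and $\mathcal R_{d\rho,B}(s)\le C$.*

*(b) If the inputs are i.i.d. and $\kappa$-regular, then $\mathcal R_{d\rho,\beta_\rho}(s)\le C$ on an event of probability at least $1-\varepsilon$ that depends only on the inputs.*

*(c) If the first layer is $W_1x+W_0$ with a trained bias $W_0$, then $\mathcal R_{d,B}(s)\le C$.*

For the converse we use the networks
$$f(x,W)=\sum_{j=1}^{2n}a_j\,\mathrm{ReLU}\big(\langle v_j,z(x)\rangle+t_j\big), \tag{3}$$
where $z(x)\in\mathbb R^d$ is the output of the first layer. All parameters are trained.

**Theorem 4.** *Fix $\bar s\in[0,\infty)^n$, and assume one of the following.*

*(a) The inputs are i.i.d. from an atomless $\kappa$-regular distribution, $z(x)=W_1x$, and $\mathcal R_{h\rho,\beta_\rho}(\bar s)\le c$ for some $1\le h\le d$.*

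*(b) The inputs are i.i.d. uniform on the unit sphere of $U$ with $\rho\ge2$, $z(x)=\mathrm{ReLU}(W_1x+W_0)$, and $\mathcal R_{d,B}(\bar s)\le c$. In this case $c$ may also depend on $\rho$.*

*Then the following holds with probability at least $1-\varepsilon$. For all labels $y_i\in[-1,1]$ and all $0<\eta\le cB$, the network (3) has an interpolation solution $W^*$ with $\|W_1^*\|=1$ that is stable of every order $j\le k$ and satisfies*
$$\|\nabla_xf(x_i,W^*)\|^2\ge\frac B\eta\,\bar s_i\qquad\text{for all }i.$$
*In case (a), $W_1^*=I$ and these gradients lie in the span of the first $h$ coordinate vectors.*

Theorem 4(a) with $h=d$ matches Theorem 3(b). Theorem 4(b) matches Theorem 3(c).

We now compute the Sobolev seminorms. Assume $B\le D=d\rho$, and let
$$\Phi(\sigma)=\max\left\{\sigma^2,\ \frac{\sigma^k}{D^{k/2-1}},\ \frac{\sigma^{k^2/2}}{n^{k/2-1}}\right\},\qquad\sigma_{\max}=\Big(\frac n{\beta_\rho}\Big)^{1/k}. \tag{4}$$
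Since $\sigma$ stands for a squared gradient, the three terms correspond to the Sobolev exponents $4$, $2k$ and $k^2$. For given inputs, let $S_p$ be the supremum of
$$\frac{\|\nabla f\|_{L^p}}{\|W_1^*\|\sqrt{B/\eta}}$$
over all models (1), labels, learning rates and $k$-th order stable interpolation solutions.

**Corollary 1.** *Let the inputs be i.i.d., atomless and $\kappa$-regular, let $B\le d\rho$, and fix $1\le p\le\infty$. With probability at least $1-\varepsilon$,*
$$S_p\asymp\max_{1\le\sigma\le\sigma_{\max}}\sigma^{1/2}\,\Phi(\sigma)^{-1/p}.$$
*In particular,*
$$S_p\asymp\begin{cases}1,&p\le4,\\[2pt] \min\big\{\sqrt{d\rho},\ n^{1/(k+2)},\ \sigma_{\max}\big\}^{\frac12-\frac2p},&4\le p\le2k,\\[2pt] (n/\beta_\rho)^{1/(2k)},&p=\infty.\end{cases}$$

For example, suppose that $B$ and $\rho$ are bounded and $d\ge n^{2/(k+2)}$. Then
$$S_p\asymp n^{\frac{1-4/p}{2k+4}}\quad(4\le p\le k^2),\qquad S_p\asymp n^{\frac1{2k}-\frac1p}\quad(p\ge k^2). \tag{5}$$
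So no order of stability bounds $\|\nabla f\|_{L^p}$ for any $p>4$ independently of the size of the problem.

The coordinatewise seminorm of [8] has the same threshold.

**Corollary 2.** *Let $W^*$ be a $k$-th order stable interpolation solution.*

*(a) The number $w$ in [8, Theorem 3] can be replaced by $C\min\{w,B\}$:*
$$|f|_{1,2k}\le C\,\frac{\|(W_1^*)^T\|_{2k}}{\min_i\|x_i\|_{2k}}\,\min\{1,w/B\}^{\frac1{2k}}\sqrt{B/\eta}.$$

*(b) For $4\le p\le2k$,*
$$|f|_{1,p}\le C\rho^{\frac14-\frac1p}\,\|W_1^*\|\sqrt{B/\eta}.$$
*Suppose that the inputs are as in Corollary 1, $B\le\rho$ and $n\ge\rho^{k/2+1}$. With probability at least $1-\varepsilon$, this order is attained by a network (3) whose input gradients at the training points are all parallel to $e_1$.*

In part (a) the dimension still enters through $\|x_i\|_{2k}$. Part (b) shows that, for unit inputs, a dependence on the dimension is unavoidable even for a single partial derivative. Table 1 compares the bounds.

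| Quantity | Bound obtained from [8] | Exact order |
|---|---|---|
| $\lvert f\rvert_{1,2k}$ | $d^{\frac12-\frac1{2k}}(w/B)^{\frac1{2k}}$ | $d^{\frac14-\frac1{2k}}$ |
| $\lVert\nabla f\rVert_{L^{2k}}$ | $d^{1-\frac1k}(w/B)^{\frac1{2k}}$ | $d^{\frac12-\frac1k}$ |
| $\lVert\nabla f\rVert_{L^\infty}$ | $d^{1-\frac1k}(nw/B)^{\frac1{2k}}$ | $(n/d)^{\frac1{2k}}$ |

*Table 1: Worst-case seminorms in units of $\sqrt{B/\eta}$, for uniform inputs on the unit sphere of $\mathbb R^d$, with $W_1^*=I$, $B\le d$ and $n\ge d^{k+2}$. The middle column combines [8, Theorem 3] with Hölder's inequality.*

The order $k$ matters only for a small fraction of the samples. In the limit of large problems this becomes an exact statement.

**Theorem 5.** *Fix $\eta$, $B$ and an even $k$. Consider the measures $\frac1n\sum_i\delta_{s_i}$, where $s$ is the profile of a $k$-th order stable interpolation solution, and where $n$, $d$, the data and the model (1) may vary. A probability measure $\nu$ on $[0,\infty)$ is a weak limit of such measures if and only if*
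$$\int(s-1)^2\,d\nu(s)\le1 .$$

For instance, a limiting law may have an infinite moment of every order above $2$, however large $k$ is.

**Discussion on the scope of the bounds.** Theorem 4 gives a profile that dominates $\bar s$. One cannot ask for equality: by Theorem 3(a), a profile with a single nonzero entry is unstable once that entry exceeds $2$. The networks in Theorem 4 are also stable at all odd orders below $k$, so the obstruction at $p=4$ applies to odd orders as well. The two-sided characterization is proved only for even orders, and we have not optimized the dependence of the constants on $k$.

These results concern what stability alone implies on the training data. We do not claim that SGD reaches the extremal networks from a standard initialization, and we do not address the test-error bound of [8].

## 5 Adversarial robustness

To first order, a perturbation of size $\delta$ can change the output at $x_i$ by $\delta\|\nabla_xf(x_i)\|$. The function $\Phi$ in (4) determines how many training points can be sensitive in this sense. In our construction the sensitivity persists for finite perturbations. Let $\Delta=\min_{i\ne j}\|x_i-x_j\|$.

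**Theorem 6.** *Let the inputs be i.i.d., atomless and $\kappa$-regular, with $n\ge2$ and $B\le d\rho$. Fix $1\le\sigma\le\sigma_{\max}$. With probability at least $1-\varepsilon$, the following hold.*

*(a) At every $k$-th order stable interpolation solution, at most $3n/\Phi(\sigma)$ training points satisfy*
$$\|\nabla_xf(x_i)\|>C\|W_1^*\|\sqrt{\sigma B/\eta}.$$
*If $\sigma=\sigma_{\max}$, none does.*

*(b) For all labels in $[-1,1]$ and all $0<\eta\le cB$, there is a $k$-th order stable interpolating network (3) with $W_1^*=I$ such that at least $n/(2\Phi(\sigma))$ training points satisfy*
$$\max_{\|x-x_i\|\le\delta}|f(x)-y_i|\ge c\,\delta\sqrt{\sigma B/\eta}\qquad\text{for all }0<\delta\le\Delta^2/4 .$$

For uniform inputs with $\rho\ge C\log n$, we have $\Delta\ge1$ with high probability. Part (b) then holds up to a constant radius.

Write $t=\sqrt\sigma$. A dimension-free $W^{1,2k}$ bound would allow only a fraction $t^{-2k}$ of the points to have normalized gradient larger than $t$. The true worst-case fraction is of order $t^{-4}$, as for mean-square stability, as long as $t^2\le\min\{\sqrt{d\rho},n^{1/(k+2)},\sigma_{\max}\}$.

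**Remark 2.** Theorems 5 and 7 of [8] assume local smoothness in the parameters. This assumption does not remove their factor $(n/B)^{1/(2k)}$. Take $d=\rho=2$ and $\sigma=\sigma_{\max}$. Realize the gradients of part (b) by $f(x,W_1)=\phi(W_1x)$ at $W_1^*=I$, where the fixed smooth function $\phi$ is affine on the ball of radius $\Delta/3$ around each $x_i$. This model has $w=4$, and it is stable by Proposition 2(a). Its parameter gradients at the training points are constant for $\|W_1-I\|_F\le\Delta/3$, so local smoothness holds with constant $1$. Its slope on one of the balls is at least $c(n/B)^{1/(2k)}\sqrt{B/\eta}$.

## 6 Conclusion

We identified, up to constants, the constraint that even-order linear stability of SGD places on the sizes of a network's input gradients. Its dimension-free part is the $W^{1,4}$ bound that mean-square stability already gives. Higher orders act only on the extreme tail of the gradients, through a Lorentz norm, and leave the possible limiting distributions unchanged. A stronger smoothness guarantee must therefore use more information, such as a restricted architecture, balance between the layers, or the training trajectory.

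## A Proofs for Section 3

Let $q=B/n$ and $T_j=\mathbb E(I-X_\xi)^{\otimes j}$. The operator $T_j$ is symmetric, and $\mathbb E\tilde W_t^{\otimes j}=T_j^t\,\mathbb E\tilde W_0^{\otimes j}$.

### A.1 Proof of Proposition 1

Since $k$ is even, every random vector $Z\in\mathbb R^w$ satisfies
$$\|\mathbb EZ^{\otimes k}\|_F\le\mathbb E\|Z\|^k\le w^{k/4}\|\mathbb EZ^{\otimes k}\|_F.$$
The second inequality follows by pairing with $I^{\otimes k/2}$. Hence $k$-th order stability is equivalent to
$$\sup_t\mathbb E\|(I-X_{\xi_t})\cdots(I-X_{\xi_0})\|^k<\infty.$$
Each factor is the identity on the orthogonal complement of the span of the $b_i$. So stability depends only on their Gram matrix. We replace $b_i$ by $(Lb_i,(I-L^TL)^{1/2}b_i)$, which preserves that matrix. We may then assume that $L$ is the orthogonal projection onto an $r$-dimensional subspace $E$.

Let $Z,Z'$ be independent and uniform on the unit sphere of $E$, and let $A=\mathbb EZ^{\otimes k}$. The sequence $T_k^tA$ is bounded, so $A$ has no component along an eigenvalue of $T_k$ of modulus greater than one. Thus $\langle A,T_kA\rangle\le\langle A,A\rangle$, which means
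$$\mathbb E\langle Z',(I-X_\xi)Z\rangle^k\le\mathbb E\langle Z',Z\rangle^k .$$
By rotation invariance, $\mathbb E\langle Z',y\rangle^k$ is a fixed positive multiple of $\|Ly\|^k$. With $Y=LX_\xi L$, we obtain
$$\mathbb E\|Z-YZ\|^k\le1. \tag{6}$$

For a unit vector $z$ and any $y$,
$$\|z-y\|^k-1+k\langle z,y\rangle\ge\max\Big\{\frac k2\|y\|^2,\ c\|y\|^k\Big\}. \tag{7}$$
The first bound is Bernoulli's inequality applied to $(1-2\langle z,y\rangle+\|y\|^2)^{k/2}$. It implies the second when $\|y\|$ is bounded. For large $\|y\|$, the left side is at least $(\|y\|-1)^k-1-k\|y\|\ge\|y\|^k/2$.

We have $\mathbb E\langle Z,YZ\rangle=\frac qr\sum_i\sigma_i$. For a fixed batch,
$$\mathbb E_Z\|YZ\|^2=\frac1r\sum_{i,j\in\xi}\langle Lb_i,Lb_j\rangle^2\ge\frac1r\sum_{i\in\xi}\sigma_i^2 .$$
Jensen's inequality then gives
$$\mathbb E_Z\|YZ\|^k\ge\Big(\frac1r\sum_{i\in\xi}\sigma_i^2\Big)^{k/2}\ge r^{-k/2}\sum_{i\in\xi}\sigma_i^k .$$
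Take expectations in (7) with $z=Z$ and $y=YZ$, and use (6). This proves (a) and (b).

Part (a) and the Cauchy–Schwarz inequality give $\sum_i\sigma_i\le2n$. Also, (6) gives
$$\Big|1-\frac qr\sum_i\sigma_i\Big|=|\mathbb E\langle Z,Z-YZ\rangle|\le1,$$
so $\sum_i\sigma_i\le2rn/B$. This proves (c). ∎

### A.2 Proof of Theorem 1

Let $z_i=Lb_i$, $H=\sum_iz_iz_i^T$ and $\tau=\operatorname{Tr}H=\sum_is_i$. Proposition 1 with $r=D$ gives
$$\tau\le2N,\qquad\sum_is_i^2\le4N,\qquad D^{1-k/2}\sum_is_i^k\le CN .$$
With $r=1$ it gives, for every unit vector $v$ and every $i$,
$$\langle z_i,v\rangle^{2k}\le C\,v^THv\le Cn/B. \tag{8}$$
Choosing $v$ parallel to $z_i$ shows that $s_{(1)}^k\le C\min\{\tau,n/B\}$.

This settles the case $k=2$. Since $\omega_m\le m^{2/k-1}+D^{1-k/2}$, it remains to prove, for $k\ge4$, that
$$\sum_mm^{2/k-1}s_{(m)}^k\le C\tau. \tag{9}$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$. Extend both $(\lambda_j)$ and $(s_{(m)})$ by zeros. For $l\ge0$, let $P_l$ project onto the eigenvectors with indices in $[2^l,2^{l+1})$, and let $\tau_l=\operatorname{Tr}(P_lH)$. Then $\sum_l\tau_l=\tau$. For $J\ge1$, write $P_{\ge J}=\sum_{l\ge J}P_l$ and
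$$s_i=\sum_{l<J}\|P_lz_i\|^2+\|P_{\ge J}z_i\|^2=:s_i'+s_i''.$$

Put $\alpha=\frac12-\frac1k>0$. Proposition 1(b), applied to each $P_lL$, and the triangle inequality give
$$\|s'\|_k\le C\sum_{l<J}2^{l\alpha}\tau_l^{1/k}.$$
Next apply (8) with $v$ parallel to $P_{\ge J}z_i$. Since $v^THv\le\lambda_{2^J}\le2^{1-J}\tau_{J-1}$, we get
$$\|s''\|_\infty\le C\,2^{-J/k}\tau_{J-1}^{1/k}.$$

For every $m$ we have $s_{(m)}\le m^{-1/k}\|s'\|_k+\|s''\|_\infty$. At $m_J=2^{Jk/2}$, this becomes
$$2^{J/k}s_{(m_J)}\le C\sum_{l<J}2^{-(J-l)\alpha}\tau_l^{1/k}.$$
The right side is a convolution with a summable sequence. Young's inequality in $\ell_k$ gives
$$\sum_{J\ge1}2^Js_{(m_J)}^k\le C\sum_l\tau_l=C\tau.$$
The term $J=0$ is $s_{(1)}^k\le C\tau$. Finally, $\sum_{m_J\le m<m_{J+1}}m^{2/k-1}\le k2^J$, and (9) follows. ∎

### A.3 Proof of Proposition 2

**(a)** We treat order $k$. The same argument applies to each lower order, odd or even. Assume $\theta\le1/k$, so that $\|qG_k\|\le k\theta\le1$.

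For $S\subseteq\{1,\dots,k\}$, let $A^S$ denote the tensor product with $A$ in the positions of $S$ and $I$ elsewhere. Expanding the tensor power gives
$$T_k=I-qG_k+\mathcal E,\qquad\pm\mathcal E\preceq\sum_{|S|\ge2}\mathbb EX_\xi^S .$$

Expand $X_\xi^S$ over tuples of sample indices. Group the tuples by the partition $\pi$ of $S$ into positions with equal indices. Any $|\pi|$ distinct indices lie in the batch with probability at most $q^{|\pi|}$. All terms are positive semidefinite, so we may drop the requirement that different blocks carry different indices. This gives
$$\mathbb EX_\xi^S\preceq\sum_\pi\prod_{V\in\pi}F_V,\qquad F_V=q\sum_i(b_ib_i^T)^V.$$

By the damping condition, $0\preceq F_V\preceq qG_k$ for every nonempty $V$, and $F_V\preceq\theta qG_k$ if $|V|\ge2$. So the partition with one block contributes at most $\theta qG_k$. If $\pi$ has several blocks, its factors act on disjoint positions. Bounding all but one of them by their norms shows that the product is at most $k\theta\,qG_k$.

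Hence $\pm\mathcal E\preceq C\theta\,qG_k$. When $C\theta\le1$, we conclude that
$$-I\preceq I-2qG_k\preceq T_k\preceq I.$$
Thus $\|T_k\|\le1$, which implies stability.

**(b)** We first express the damping condition through $K$. Clearly $\|G\|=\|K\|$. The operator $M_j$ is supported on the $j$-th tensor power of the span of the $b_i$. On that space $G_j$ is invertible, with inverse $\int_0^\infty(e^{-tG})^{\otimes j}dt$.

The inequality $M_j\preceq\theta G_j$ is equivalent to the Gram matrix of the vectors $G_j^{-1/2}b_i^{\otimes j}$ being at most $\theta I$. Since $b_i^Te^{-tG}b_l=(Ke^{-tK})_{il}$, it is equivalent to
$$\Gamma_j(K):=\int_0^\infty(Ke^{-tK})^{\circ j}\,dt\preceq\theta I .$$

Let $A_t=Ke^{-tK}$ and $u_t=\gamma e^{-t\gamma}$. Comparing eigenvalues gives
$$0\preceq(K+\gamma I)e^{-t(K+\gamma I)}\preceq A_t+u_tI.$$
By the Schur product theorem, entrywise powers preserve the order between positive semidefinite matrices. Moreover, $(A_t+u_tI)^{\circ j}$ differs from $A_t^{\circ j}$ only on the diagonal, so
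$$(A_t+u_tI)^{\circ j}\preceq A_t^{\circ j}+2^j\operatorname{Diag}(A_t^{\circ j})+2^ju_t^jI.$$
Integration over $t$ gives
$$\Gamma_j(K+\gamma I)\preceq(\theta+2^j\theta+2^j\gamma^{j-1})I\preceq C\theta I.$$
Finally, $\|K+\gamma I\|\le2\theta n/B$. ∎

### A.4 Proof of Theorem 2

We use two published estimates.

* **[1, Theorem 1].** Let $Y_1,\dots,Y_m\in\mathbb R^r$ be independent, with $m\ge r$ and $\|Y_i\|\le\sqrt r$. Suppose that their one-dimensional marginals have subexponential norm at most $\psi$, where $\psi\ge1$. With probability at least $1-2e^{-c\sqrt r}$,
$$\Big\|\frac1m\sum_i(Y_iY_i^T-\mathbb EY_iY_i^T)\Big\|\le C\psi^2\sqrt{r/m}.$$

* **[11, Theorem 5.39 and Remark 5.40].** For i.i.d. subgaussian vectors $Y_i\in\mathbb R^r$, the same norm is at most $\max\{u,u^2\}$, where $u=C\sqrt{r/m}+t/\sqrt m$, with probability at least $1-2e^{-ct^2}$. The constants depend only on the subgaussian norm.

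**Lemma 1.** *Let $x_1,\dots,x_m$ be i.i.d. and $\kappa$-regular. Let $v_1,\dots,v_m$ be independent of them and i.i.d. uniform on $\{\pm R^{-1/2}\}^R$. Put $u_i=v_i\otimes x_i$ and $r=R\rho$. Then*
$$\mathbb E\Big\|\sum_iu_iu_i^T\Big\|\le C\Big(1+\frac mr\Big),\qquad\mathbb E\Big\|\sum_i(u_iu_i^T)^{\otimes j}\Big\|\le1+\frac{Cm}{r^{j/2}}\quad(2\le j\le k).$$

*Proof.* Let $\|M\|_F=1$ and $p\ge2$. Apply Khintchine's inequality in $v_i$, and then Minkowski's inequality over the rows of $M$. This gives
$$(\mathbb E|\langle u_i,M\rangle|^p)^{1/p}\le\sqrt{p/R}\,(\mathbb E\|Mx_i\|^p)^{1/p}\le\kappa p/\sqrt r. \tag{10}$$
So the first cited estimate applies to $Y_i=\sqrt r\,u_i$. For $m\ge r$, it bounds $\|\sum_iu_iu_i^T\|$ by $Cm/r$ outside an event of probability $2e^{-c\sqrt r}$. On that event the norm is at most $m$, and $me^{-c\sqrt r}\le Cm/r$. For $m<r$, add independent vectors until $m=r$. This proves the first bound.

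The second norm equals the norm of the matrix $(\langle u_i,u_l\rangle^j)_{i,l}$. Its diagonal is the identity. By (10) with $p=2j$, its off-diagonal part has expected squared Frobenius norm at most $Cm^2r^{-j}$. ∎

We now prove the theorem. Write $D=h\rho$, $\beta=\beta_\rho$ and $B'=\min\{B,D\}$. Note that
$$N/B'=n/B,\qquad s_{(1)}^k\le n/\beta\le n/B,\qquad s_{(1)}\le n/B .$$

**Step 1: provisional vectors.** For $l\in\mathbb Z$, let $I_l=\{i:2^{l-1}<s_i\le2^l\}$ and $m_l=|I_l|$. All sums over $l$ below run over nonempty classes. Let $t_l=\min\{m_l^{2/k},D\}$, and let $r_l$ be the smallest multiple of $\rho$ that is at least $\max\{B',t_l\}$. Then
$$B'\le r_l\le D,\qquad r_l\le\rho+B'+t_l,\qquad r_l^{1-k/2}\le\omega_{m_l},\qquad t_l\le m_l\,\omega_{m_l}. \tag{11}$$

For $i\in I_l$, let $v_i$ be an independent normalized random sign vector on the first $R_l=r_l/\rho\le h$ coordinates. Set $g_i=2^{l/2}v_i$ and $u_i=v_i\otimes x_i$. If $s_i=0$, set $g_i=0$. Define
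$$\Xi=\sum_l2^l\Big\|\sum_{i\in I_l}u_iu_i^T\Big\|,\qquad\psi_l=\sum_{j=2}^k2^{lj}\Big\|\sum_{i\in I_l}(u_iu_i^T)^{\otimes j}\Big\|\quad(l\ge1).$$
The number $\psi_l$ measures the curvature that class $l$ needs in each of its $r_l$ directions. Note that $\psi_l\ge4^l$.

**Step 2: the total curvature needed.** Lemma 1 gives
$$\mathbb E\,\Xi\le C(s_{(1)}+N/B')\le Cn/B.$$
For $2\le j\le k$ and $y\ge0$ we have $y^j\le y^2+y^k$. Use this with $y=2^l/\sqrt{r_l}$. Lemma 1 and (11) then give, for $l\ge1$,
$$\mathbb E\psi_l\le C\Big(2^{lk}+\frac{a_l}{r_l}\Big),\qquad a_l=4^lm_l+2^{lk}m_l\,\omega_{m_l}.$$

The weights $\omega_m$ are nonincreasing, and at least $m_l$ entries of $s$ exceed $2^{l-1}$. Hence $m_l\omega_{m_l}\le\sum_m\omega_m\mathbf 1\{s_{(m)}>2^{l-1}\}$. Summing the geometric series in $l$ gives
$$\sum_{l\ge1}a_l\le C\sum_is_i^2+C\sum_m\omega_ms_{(m)}^k\le CN.$$
It follows that
$$\mathbb E\sum_{l\ge1}\psi_l\le C(s_{(1)}^k+N/B')\le Cn/B.$$

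If some class with $l\ge1$ is nonempty, then $s_{(1)}>1$. This forces $\beta<n$, and hence $\beta=\max\{B,\rho\}$. In that case $(\rho+B')\,n/\beta\le2N$, and (11) gives
$$\mathbb E\sum_{l\ge1}r_l\psi_l\le C(\rho+B')s_{(1)}^k+C\sum_{l\ge1}a_l\le CN.$$
Otherwise this sum is empty.

By Markov's inequality, there is $C_1\ge1$ such that, with probability at least $1-\varepsilon/2$,
$$\Xi\le C_1n/B,\qquad\sum_{l\ge1}\psi_l\le C_1n/B,\qquad\sum_{l\ge1}r_l\psi_l\le C_1N. \tag{12}$$

**Step 3: supplying the curvature.** Apply the second cited estimate to the vectors $\sqrt\rho\,x_i$. It gives an integer $C_0$ such that a fixed group of $C_0\rho$ inputs satisfies
$$I_U\preceq\sum x_ix_i^T\preceq3\kappa^2C_0I_U$$
with probability at least $1-\varepsilon/4$. Call such a group *good*.

Let $A=16C_0C_1$, and call class $l$ *heavy* if $2^l>A$. If there is no heavy class, we keep the provisional vectors. Otherwise $n/\rho\ge s_{(1)}^k\ge8C_0$, and we proceed as follows.

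Let $s_*=N/n\le1$. The $\lfloor n/2\rfloor$ smallest entries of $s$ are at most $2s_*$, so none of their indices is in a heavy class. From these indices form at least $n/(4C_0\rho)$ disjoint groups of size $C_0\rho$. By Markov's inequality, at least $n/(8C_0\rho)$ of the groups are good with probability at least $1-\varepsilon/2$. We work on the intersection of this event with (12).

For $1\le a\le h$, let $\Psi_a$ be the sum of $\psi_l$ over the heavy classes with $R_l\ge a$. Assign $\lceil\Psi_a/(As_*)\rceil$ good groups to coordinate $a$. Every nonzero $\Psi_a$ is at least $A^2\ge As_*$. So the number of groups required is at most
$$\frac2{As_*}\sum_a\Psi_a\le\frac{2C_1N}{As_*\rho}=\frac n{8C_0\rho},$$
and there are enough good groups. For each index in a group assigned to $a$, replace $g_i$ by $\sqrt{2s_*}\,e_a$. The inequalities $\|g_i\|^2\ge s_i$ still hold.

Let $P_l$ project onto $\mathbb R^{R_l}\otimes U$, and put
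$$P=\sum_{l\text{ heavy}}\psi_lP_l=\sum_a\Psi_a\,e_ae_a^T\otimes I_U .$$
Since the groups are good, the contribution $G'$ of the replaced samples to $G$ satisfies
$$A^{-1}P\preceq G'\preceq CP. \tag{13}$$
If there is no heavy class, set $P=G'=0$.

**Step 4: verification.** Let $b_i=g_i\otimes x_i$ be the final vectors. Removing provisional vectors only decreases positive semidefinite sums. By (12) and (13),
$$\|G\|\le\Xi+C\|P\|\le Cn/B.$$

Fix $2\le j\le k$. The heavy classes contribute to $M_j$ at most
$$\sum_{l\text{ heavy}}\psi_lP_l^{\otimes j}\preceq P\otimes I^{\otimes(j-1)}\preceq A\,G_j .$$
Every other sample has $\|b_i\|^2\le A$, so
$$(b_ib_i^T)^{\otimes j}\preceq A^{j-1}\,b_ib_i^T\otimes I^{\otimes(j-1)}.$$
Together these samples contribute at most $A^{k-1}G_j$. Thus the family is $C$-damped.

The construction succeeds with probability at least $1-\varepsilon$ over the inputs and the signs. So suitable $g_i$ exist with at least this probability over the inputs. ∎

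## B Proofs for Section 4

### B.1 Proof of Theorem 3

Let $\Pi_U$ project onto $U$. Define a map from the parameter space to $\mathbb R^d\otimes U$ by
$$L(V_1,V_2)=(W_1^*)^TV_1\Pi_U/\|W_1^*\|.$$
Then $\|L\|\le1$, and (2) gives
$$z_i:=Lb_i=\frac{\sqrt{\eta/B}}{\|W_1^*\|}\,\nabla_xf(x_i,W^*)\otimes x_i,\qquad\|z_i\|^2=s_i. \tag{14}$$
Part (a) follows from Proposition 1(a) and Theorem 1.

For part (c), use $\nabla_xf=W_1^T\nabla_{W_0}f$ and apply Theorem 1 to the map $(V_0,V_1,V_2)\mapsto(W_1^*)^TV_0/\|W_1^*\|$, which takes values in $\mathbb R^d$.

For part (b), it remains to show that $s_{(1)}^k\le C\max\{1,n/\rho\}$. Given $x_i$, the variables $\rho^2\langle x_l,x_i\rangle^4$ with $l\ne i$ are independent and have bounded second moments. By Chebyshev's inequality, their sum exceeds $Cn$ with probability at most $\varepsilon/n$ when $C$ is large. So, with probability at least $1-\varepsilon$,
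$$\sum_{l\ne i}\langle x_l,x_i\rangle^4\le Cn/\rho^2\qquad\text{for all }i.$$

Fix $i$ with $s_i>0$, and let $v=z_i/\|z_i\|$. By (14), $\langle z_l,v\rangle^2\le s_l\langle x_l,x_i\rangle^2$. Now (8), the Cauchy–Schwarz inequality and $\sum_ls_l^2\le4n$ give
$$s_i^k\le C\Big(s_i+\sum_{l\ne i}s_l\langle x_l,x_i\rangle^2\Big)\le C(s_i+n/\rho).$$
Hence either $s_i^{k-1}\le2C$ or $s_i^k\le2Cn/\rho$. ∎

### B.2 Proof of Theorem 4

**(a)** Apply Theorem 2 to $\bar s/c$, and multiply the resulting vectors by $\sqrt c$. We obtain $g_i\in\mathbb R^h\subseteq\mathbb R^d$ such that $\|g_i\|^2\ge\bar s_i$ and $(g_i\otimes x_i)$ is $cC$-damped. Let $K$ be the Gram matrix of this family, and put $\hat g_i=\sqrt{B/\eta}\,g_i$.

We give each sample its own neurons, as is done for flat interpolants in [7, 12]. Two neurons per sample allow us to prescribe the gradient as well as the value. Define
$$\ell_i^\pm(x)=1+Q\langle x_i,x-x_i\rangle\pm\tfrac12\big(y_i+\langle\hat g_i,x-x_i\rangle\big).$$
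The inputs are almost surely distinct, so $0<\Delta\le2$. If $l\ne i$ and $\|x-x_l\|\le\Delta^2/4$, then $\langle x_i,x-x_i\rangle\le-\Delta^2/4$ and $\|x-x_i\|\le3$. We can therefore choose $Q>0$ so large that
$$\ell_i^\pm(x)<0\qquad\text{whenever }l\ne i\text{ and }\|x-x_l\|\le\Delta^2/4. \tag{15}$$

Take $W_1^*=I$ and
$$f(x)=\sum_i\alpha_i^{-1}\Big(\mathrm{ReLU}\big(\alpha_i\ell_i^+(x)\big)-\mathrm{ReLU}\big(\alpha_i\ell_i^-(x)\big)\Big),$$
with numbers $\alpha_i\ge1$ to be chosen. This is a network (3).

At $x_i$, the two neurons of sample $i$ are strictly active, because $\ell_i^\pm(x_i)\ge1/2$. All others are strictly inactive. So the network is smooth near $(x_i,W^*)$, and near $x_i$ it equals $y_i+\langle\hat g_i,x-x_i\rangle$. It interpolates the data and has the required input gradients.

The first-layer part of $b_i$ is $g_i\otimes x_i$. The gradient with respect to the other parameters is supported on the two neurons of sample $i$, and its squared norm is
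$$\alpha_i^2(2+y_i^2/2)+2(\|z(x_i)\|^2+1)/\alpha_i^2. \tag{16}$$
Here $\|z(x_i)\|=1$. So (16) is less than $7$ at $\alpha_i=1$, and it tends to infinity with $\alpha_i$. Choose $\alpha_i$ so that it equals $7$.

The Gram matrix of $(b_i)$ is then exactly $K+7(\eta/B)I$, and $7\eta/B\le7c$. For small $c$, Proposition 2(b) and then Proposition 2(a) give stability of every order up to $k$.

**(b)** After a rotation, which can be absorbed into $W_1^*$, we may assume that $U$ is spanned by the first $\rho$ coordinates. Take $W_1^*=I$. Let $W_0^*$ have its first $\rho$ entries equal to $2$ and the others equal to $d^{-1/2}$. All first-layer neurons are strictly active at all training points. Near these points $z(x)=x+W_0^*$, and $\|z(x_i)\|^2\le9\rho+1$.

The gradient with respect to $(W_1,W_0)$ is
$$\sqrt2\,\nabla_xf(x_i)\otimes\tilde x_i,\qquad\tilde x_i=(x_i,1)/\sqrt2.$$
The vectors $\tilde x_i$ are $\sqrt{\rho+1}$-regular in dimension $\rho+1$. Also,
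$$\mathcal R_{d(\rho+1),\beta_{\rho+1}}(2\bar s)\le2(\rho+1)^{1/k}\,\mathcal R_{d,B}(\bar s).$$
Theorem 2 and rescaling give $g_i\in\mathbb R^d$ such that $\|g_i\|^2\ge2\bar s_i$ and $(g_i\otimes\tilde x_i)$ is $cC$-damped, where $C$ now depends on $\rho$.

Use the second layer from (a), evaluated at $z-W_0^*$, with $\hat g_i=\sqrt{B/(2\eta)}\,g_i$. Choose $\alpha_i$ so that (16) equals $22\rho$. The Gram matrix of $(b_i)$ is that of $(g_i\otimes\tilde x_i)$ plus $22\rho(\eta/B)I$. Proposition 2 applies as before. ∎

### B.3 Proof of Corollary 1

**Lemma 2.** *Let $B\le D$, and let $\Phi$ and $\sigma_{\max}$ be as in (4).*

*(a) If $\mathcal R_{D,\beta_\rho}(s)\le1$, then $s_{(1)}\le\sigma_{\max}$ and $\sum_i\Phi(s_i)\le3n$.*

*(b) Let $1\le\sigma\le\sigma_{\max}$ and $m=\lfloor n/\Phi(\sigma)\rfloor$. Then $m\ge n/(2\Phi(\sigma))$. The vector with $m$ entries equal to $\sigma$ and all others zero has $\mathcal R_{D,\beta_\rho}\le C$.*

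*Proof.* Here $N=n$ and $\omega_m=\max\{m^{2/k-1},D^{1-k/2}\}$.

For (a), the bound on $s_{(1)}$ is immediate, and each of the first two terms of $\Phi$ sums to at most $n$. We also have $\sum_mm^{2/k-1}s_{(m)}^k\le n$. The summands are nonincreasing, so $s_{(m)}^k\le nm^{-2/k}$. Hence
$$\sum_ms_{(m)}^{k^2/2}\le\sum_ms_{(m)}^k\,(nm^{-2/k})^{k/2-1}\le n^{k/2},$$
which bounds the third term.

For (b), $1\le\sigma^k\le n$ gives $1\le\Phi(\sigma)\le n$, and hence the bound on $m$. The definition of $\Phi$ gives
$$m\sigma\le m\sigma^2\le n,\qquad m\sigma^kD^{1-k/2}\le n,\qquad m^{2/k}\sigma^k\le n.$$
It remains to use $\sum_{j\le m}\omega_j\le\frac k2m^{2/k}+mD^{1-k/2}$. ∎

Let $p<\infty$. By Theorem 3(b), every stable profile has the form $Cs$ with $\mathcal R_{D,\beta_\rho}(s)\le1$. Lemma 2(a) gives
$$\frac1n\sum_is_i^{p/2}\le1+3\max_{1\le\sigma\le\sigma_{\max}}\frac{\sigma^{p/2}}{\Phi(\sigma)}.$$
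The maximum is at least $1$, so this is the claimed upper bound. For the lower bound, take a maximizing $\sigma$ and apply Theorem 4(a) with $h=d$ to a small multiple of the vector in Lemma 2(b). For $p=\infty$, use $\sigma=\sigma_{\max}$ in both directions. We apply each theorem with failure probability $\varepsilon/2$.

It remains to evaluate the maximum. For $p\le4$ it equals $1$, since $\Phi(\sigma)\ge\sigma^2$. For $k=2$ we have $\Phi(\sigma)=\sigma^2$, and all the formulas are immediate.

Let $k\ge4$. Then $\Phi(\sigma)=\sigma^2$ exactly up to $\sigma=\min\{\sqrt D,n^{1/(k+2)}\}$. Beyond that point $\Phi$ is a maximum of powers with exponents at least $k$, so $\sigma^{p/2}/\Phi(\sigma)$ is nonincreasing when $p\le2k$. This gives the formula for $4\le p\le2k$.

If $D\ge n^{2/(k+2)}$, the middle term of $\Phi$ never exceeds both of the others. For bounded $\beta_\rho$, the maximum is then attained, up to constants, at $\sigma=n^{1/(k+2)}$ when $4\le p\le k^2$, and at $\sigma_{\max}$ when $p\ge k^2$. This gives (5). ∎

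### B.4 Proof of Corollary 2

**(a)** Apply Proposition 1(b) to each parameter coordinate and sum. With Proposition 1(c), this gives
$$\sum_i\|b_i\|_{2k}^{2k}\le C\sum_i\|b_i\|^2\le Cn\min\{1,w/B\}.$$
Combine this with [8, Proposition 2], which states that $\|\nabla_xf\|_{2k}\le\|W_1^T\|_{2k}\|\nabla_Wf\|_{2k}/\|x\|_{2k}$.

**(b)** Row $a$ of the matrix $z_i$ in (14) lies in $U$. Its squared norm is
$$\sigma_{ia}=\frac\eta B\,\frac{|\partial_af(x_i)|^2}{\|W_1^*\|^2}.$$
For $4\le p\le2k$, treating $\sigma\le\sqrt\rho$ and $\sigma>\sqrt\rho$ separately shows that
$$\sigma^{p/2}\le\rho^{p/4-1}\big(\sigma^2+\rho^{1-k/2}\sigma^k\big).$$
Apply Proposition 1 with $r=\rho$ to each row and sum over the rows:
$$\sum_{i,a}\sigma_{ia}^{p/2}\le C\rho^{p/4-1}\sum_is_i\le Cn\rho^{p/4-1}.$$
This is the upper bound.

For the lower bound, take $h=1$, so that $D=\beta_\rho=\rho$, and take $\sigma=\sqrt\rho$. The assumption on $n$ gives $\sigma\le\sigma_{\max}$ and $\Phi(\sigma)=\rho$. Lemma 2(b) and Theorem 4(a) give a stable network with $|\partial_1f(x_i)|\ge c\rho^{1/4}\sqrt{B/\eta}$ at $n/(2\rho)$ or more training points. ∎

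### B.5 Proof of Theorem 5

Theorem 3(a) says that $\frac1n\sum_i(s_i-1)^2\le1$. The integral of a nonnegative continuous function is lower semicontinuous under weak convergence. This proves necessity.

For sufficiency, note that the set of weak limits is closed. We may replace $\nu$ by its image under
$$s\mapsto1+(1-1/j)(\min\{s,j\}-1)$$
and then let $j\to\infty$. So it is enough to treat a measure with bounded support for which $a:=1-\int(s-1)^2d\nu$ is positive.

Draw $s_i$ i.i.d. from $\nu$. Independently, draw $x_i$ uniformly from the unit sphere of $\mathbb R^d$. Let $f(x,W_1)=\phi(W_1x)$ and $W_1^*=I$, where $\phi$ is a fixed smooth function with $\phi(x_i)=y_i$ and $\nabla\phi(x_i)=\sqrt{Bs_i/\eta}\,e_1$. The profile is $s$, and the family $(b_i)$ has the same Gram matrix as $(\sqrt{s_i}\,x_i)$.

As for Gaussian data in [6], rotation invariance reduces the population moment dynamics to one number. Let $X=\sum_{i=1}^Bs_ix_ix_i^T$. For a unit vector $z$, write $\|z-Xz\|^2=1+V$. From here on, constants may depend on $B$, $k$ and $\nu$, but not on $d$. We have
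$$\mathbb EV=-2z^T(\mathbb EX)z+z^T(\mathbb EX^2)z=-\frac{Ba}d+O(d^{-2}).$$
Also $|V|\le C\sum_{i\le B}\langle x_i,z\rangle^2$. So $V$ is bounded and $\mathbb EV^2=O(d^{-2})$. Therefore
$$\mathbb E\|z-Xz\|^k=\mathbb E(1+V)^{k/2}=1-\frac{kBa}{2d}+O(d^{-2}).$$
Fix $d$ so large that this number, which does not depend on $z$, is less than one.

The batch average $\mathbb E_\xi\|z-\sum_{i\in\xi}s_ix_ix_i^Tz\|^k$ is a polynomial in $z$ whose coefficients are bounded U-statistics of order $B$. By the strong law for U-statistics, it converges almost surely to $\mathbb E\|z-Xz\|^k$ as $n\to\infty$, uniformly on the unit sphere. For all large $n$ it is therefore at most $\|z\|^k$ for every $z$.

Then the $k$-th moment of the norm of the iterates is nonincreasing, and the solution is $k$-th order stable by the equivalence in A.1. Finally, $\frac1n\sum_i\delta_{s_i}\to\nu$ weakly, almost surely. ∎

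## C Proofs for Section 5

### C.1 Proof of Theorem 6

Part (a) follows from Theorem 3(b), Lemma 2(a) and the monotonicity of $\Phi$.

For part (b), apply the construction in B.2(a) to a small multiple of the vector in Lemma 2(b). At least $n/(2\Phi(\sigma))$ indices then have $\|\hat g_i\|\ge c\sqrt{\sigma B/\eta}$. Fix such an index. Choose $u=\pm\hat g_i/\|\hat g_i\|$ with $\langle u,x_i\rangle\ge0$, and move from $x_i$ to $x_i+\delta u$, where $\delta\le\Delta^2/4$. By (15), the neurons of all other samples stay inactive.

Put $A=Q\delta\langle u,x_i\rangle\ge0$ and $E=\delta\|\hat g_i\|/2$. Suppose that $u=\hat g_i/\|\hat g_i\|$. Then $\mathrm{ReLU}(\ell_i^+)$ increases by $A+E$, while $\mathrm{ReLU}(\ell_i^-)$ increases by at most $\max\{A-E,0\}\le A$. So $f$ increases by at least $E$. For the other sign, the two neurons exchange roles and $f$ decreases by at least $E$. In both cases,
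$$|f(x_i+\delta u)-y_i|\ge\tfrac12\delta\|\hat g_i\|\ge c\,\delta\sqrt{\sigma B/\eta}.\qquad∎$$
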